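# Limits of Computation in Graphical Nonlinear System Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Scaled Relative Graph (SRG) of a series/parallel connection of first order lags, saturations and rational gains cannot, in general, be approximated by an algorithm. The incremental gains of these feedback-free scalar systems are exactly the nonnegative reals that an algorithm can approach from below. For the strictly proper ones, incremental stability under unity feedback is $\Sigma^0_2$-complete, so no checkable class of certificates is both sound and complete. In contrast, take a contracting state space model with scalar input and output, Lipschitz derivatives, known bounds and inputs of bounded amplitude. Its SRG can be computed to accuracy $\varepsilon$ at a cost which, for fixed order and bounds, is polynomial in $1/\varepsilon$.

## I. Introduction

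The Nyquist diagram owes much of its success to the fact that it can be drawn. Given a rational transfer function, its diagram, gain and stability margins can be computed to any accuracy.

The Scaled Relative Graph of Ryu, Hannah and Yin [1] was proposed as a nonlinear Nyquist diagram by Chaffey, Forni and Sepulchre [2]. They determined the SRGs of LTI systems and of static nonlinearities such as the saturation, and bounded the SRG of an interconnection by sums and products of those of its parts. They closed by asking when these bounds are tight, and whether the SRG of a nonlinear state space model can be computed or approximated efficiently.

For linear systems, the SRG can now be computed from a model or from data [3], [4]. For nonlinear systems, outer bounds on SRGs and their non-incremental counterparts have been obtained from interconnection rules and matrix inequalities [5], [6], [7], while the general stability theorems take the SRG as given [8]. One might hope that better composition rules, multipliers or storage functions will eventually close the gap between such bounds and the true SRG.

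Our main result (Theorem 1) shows that no algorithm can close it, even for the simplest components in [2]. We construct one block diagram of first order lags, saturations and rational gains, with no feedback path and one adjustable gain. That gain selects a computer program. The radius of the SRG, and its rightmost real point, are explicit increasing functions of the supremum of the numbers which the program prints. This identifies exactly which numbers are incremental gains of such diagrams (Corollary 1). Chaitin's halting probability is one of them. It also determines the degree of unsolvability of incremental stability when a single loop is closed (Corollary 3).

Undecidability is familiar for systems with internal feedback. Saturated linear recursions simulate Turing machines [9], and their stability is undecidable [10]. Differential equations and hybrid systems can perform similar simulations [11], [12]. In all these constructions, a recurrent state carries the computation. At the other extreme, the Lipschitz constant of a static ReLU network is NP-hard to compute [13], but is computable [14]. The systems considered here have no loops and forget their past at a known exponential rate. The computation is supplied by the *input*, and the system merely checks it.

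Several ingredients are borrowed: the clocked transfer between registers from Branicky [11], the history variable from Bennett [15], and chattering inputs from relaxed control [16]. Checking a proposed computation instead of performing it is a standard device in computability theory. The form of Corollary 1 follows the characterization of entropies of multidimensional shifts by Hochman and Meyerovitch [17].

The construction depends on the corners of the saturation, and our second result shows that this is essential. For smooth contracting models and inputs of bounded amplitude, Theorem 2 gives an algorithm for the whole SRG, with a two-sided error bound and polynomial cost in each fixed order.

Section II fixes notation. Section III states the main theorem, and Section IV proves it. Sections V and VI apply it to incremental gain and to feedback stability. Section VII treats smooth models, and Section VIII lists some open problems.

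## II. Background and preliminaries

### A. Signals, operators and scaled relative graphs

Signals are real and defined on $\mathbb R_{\ge0}$. We write $\|\cdot\|$ for the $L_2$ norm, $P_\theta$ for truncation to $[0,\theta]$, and $S_a$ for a delay of length $a$. The set of inputs of bounded amplitude is
$$\mathcal U=\{u\in L_2 : |u(t)|\le1 \text{ almost everywhere}\}.$$

Let $H:L_2\to L_2$. Two distinct inputs give increments $\Delta u$ and $\Delta y$, and a conjugate pair of complex numbers $\zeta$ defined by
$$|\zeta|=\frac{\|\Delta y\|}{\|\Delta u\|},\qquad \operatorname{Re}\zeta=\frac{\langle\Delta u,\Delta y\rangle}{\|\Delta u\|^2}.$$
The set of all these numbers is $\operatorname{SRG}(H)$. Restricting both inputs to $\mathcal U$ gives $\operatorname{SRG}_{\mathcal U}(H)$. For real $a$,
$$|\zeta-a|=\frac{\|\Delta y-a\Delta u\|}{\|\Delta u\|}.\tag{1}$$
The *incremental gain* of $H$ is the radius $\sup|\zeta|$ of its SRG. The operator is *incrementally positive* if its SRG lies in the closed right half plane.

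### B. Series/parallel diagrams

Let $\operatorname{sat}(v)=\max(-1,\min(1,v))$. Let $\Lambda_a$ be the lag $1/(s+a)$, with zero initial state.

**Definition 1.** A *diagram* is an operator obtained from the identity by finitely many applications of
$$H_1+H_2,\qquad kH,\qquad \operatorname{sat}\circ H,\qquad \Lambda_a\circ H,$$
where $k$ and $a>0$ are rational. Equivalently, it is a single input, single output block diagram of these elements with no directed cycle. It is *strictly proper* if every path from input to output contains a lag.

Every diagram is causal, time invariant and odd, and has finite incremental gain. If $H$ is strictly proper, the unity gain negative feedback loop $u=r-H(u)$ is a differential equation with a globally Lipschitz right hand side. It therefore defines a causal map $r\mapsto u$ on locally square integrable signals. We call the loop *incrementally stable* if this map takes $L_2$ to $L_2$ with finite incremental gain.

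A *PL map* is a map between Euclidean spaces built from coordinates and rational constants by sums, rational multiples and $v_+=\max(v,0)$. Minima, maxima, absolute values and the median $\operatorname{med}$ of three numbers are PL. A PL map is *homogeneous* if it uses no additive constants.

### C. Computability

Fix a standard numbering of the programs which print dyadic rationals in $[0,1)$. Define
$$\ell(e)=\sup\big(\{0\}\cup\{\text{numbers printed by program } e\}\big).$$
A real number is *left-computable* if it is the supremum of a computable sequence of rationals. The numbers $\ell(e)$ are exactly the left-computable reals in $[0,1]$. Some of them are not *computable*, meaning that no algorithm approximates them with a prescribed error. Chaitin's halting probability is an example [18].

A set of integers is $\Sigma^0_2$ if it has the form $\{e:\exists i\,\forall k\ R(e,i,k)\}$ with $R$ decidable. We use three standard facts [19], [20].

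1. Counter machines simulate Turing machines.
2. The programs that never halt cannot be enumerated by an algorithm.
3. The set of programs that print only finitely often is $\Sigma^0_2$-complete. Neither a $\Sigma^0_2$-complete set nor its complement can be enumerated.

## III. A diagram with a programmable scaled relative graph

The diagram we construct behaves, incrementally, like a lag whose output is switched on for a time $\ell$ in every period of length 16. We describe that linear system first.

### A. The periodically gated lag

For $\ell\in[0,1]$, let
$$W_\ell=\bigcup_{k\ge0}(16k,\,16k+\ell),\qquad A_\ell=1_{W_\ell}\Lambda_1 .$$
Set $\Gamma(0)=0$. For $\ell>0$, set $\Gamma(\ell)=(1+\omega^2)^{-1/2}$, where $\omega$ is the unique solution in $(0,\pi/\ell)$ of
$$\omega\tan\frac{\omega\ell}{2}=\tanh\frac{16-\ell}{2}.\tag{2}$$
The solution decreases strictly with $\ell$ and tends to infinity as $\ell\to0$. Thus $\Gamma$ is an increasing homeomorphism of $[0,1]$ onto $[0,\Gamma(1)]$. Both $\Gamma$ and its inverse can be computed by bisection.

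Call an open set $W\subseteq\mathbb R_{\ge0}$ *$\ell$-sparse* if each of its compact subsets is covered by finitely many intervals $[t_i,t_i+\ell]$ with $t_{i+1}-t_i\ge16$.

**Proposition 1.** *The norm of $A_\ell$ is $\Gamma(\ell)$. If $W$ is $\ell$-sparse, then $\|1_W\Lambda_1\|\le\Gamma(\ell)$, and $|W\cap I|\le \ell|I|/16+2$ for every interval $I$.*

*Proof.* The last claim follows by counting the covering intervals which meet $I$. For the others we may assume $\ell>0$.

Let $Q$ be the integral operator with kernel $\frac12e^{-|t-t'|}$ on the periodic set $V=\bigcup_{k\in\mathbb Z}(16k,16k+\ell)$. Let $\varphi$ be the continuous function of period 16 which equals $\cos\omega(t-\ell/2)$ on $[0,\ell]$ and a multiple of $\cosh(t-8-\ell/2)$ on $[\ell,16]$. It is positive, it is $C^1$ by (2), and
$$-\varphi''+\varphi=(1+\omega^2)1_V\varphi .$$
Hence $Q\varphi=\Gamma(\ell)^2\varphi$ pointwise on $V$. The Schur test gives $\|Q\|\le\Gamma(\ell)^2$, and long truncations of $\varphi$ give equality.

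The operator $(1_W\Lambda_1)(1_W\Lambda_1)^*$ has the nonnegative kernel
$$\tfrac12\big(e^{-|t-t'|}-e^{-t-t'}\big)$$
on $W$. Take a compact subset of $W$, and translate its $i$th covering interval so that it starts at $16i$. No distance increases, so the kernel is dominated by that of $Q$. This proves the upper bound.

For $W=W_\ell$, shift compactly supported test functions for $Q$ far to the right by multiples of 16. The term $e^{-t-t'}$ disappears in the limit, which proves equality. ∎

### B. The main theorem

**Theorem 1.** *There are strictly proper diagrams $H_e$, $e\in\mathbb N$, which are identical except for one gain equal to $2^{-e}$, with the following properties. Write $\ell=\ell(e)$.*

1. *The radius of $\operatorname{SRG}(H_e)$ is $\Gamma(\ell)$.*
2. *The largest real point in the closure of $\operatorname{SRG}(H_e)$ is $\ell/16$.*
3. *For $\kappa>0$, unity gain negative feedback around $-\kappa H_e$ is incrementally stable if and only if $\kappa\ell<16$.*

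*Statements 1 and 2 also hold for $\operatorname{SRG}_{\mathcal U}(H_e)$.*

## IV. Construction of the diagram

We first write a program as a differential equation. We then replace the equation by a test on a proposed solution, which needs no feedback. Finally, we implement the test with lags and saturations, and let it open a gate.

In this section, $\ell=\ell(e)$ and $|\cdot|$ is the $\ell_1$ norm on vectors. Since $2^{-e}\in(0,1]$, all bounds and Lipschitz constants used to choose coefficients are taken rational and independent of $e$.

### A. A program as a piecewise linear flow

**Lemma 1.** *There are a PL vector field $f$ on some $\mathbb R^n$, a homogeneous PL function $h_0$, and rational initial states $\eta_0$ with the following properties. One coordinate of $\eta_0$ is $2^{-e}$. Its other coordinates, $f$, $h_0$ and $f(\eta_0)$ do not depend on $e$. Along the solution of $\dot\eta=f(\eta)$ from $\eta_0$:*

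1. *every component of $\dot\eta$ lies in $[-1,1]$;*
2. *there are numbers $0=\ell_0\le\ell_1\le\cdots$, with limit $\ell$, such that $h_0(\eta(t))$ is positive exactly on the intervals $(16k,16k+\ell_k)$, and is negative outside the intervals $[16k,16k+\ell_k]$.*

*Proof.* Consider a machine with finitely many counters $C_1,C_2,\dots$ and a write-only accumulator. Its instructions increment a counter, decrement a counter known to be nonzero, jump if a counter is zero, or add $2^{-C_2}$ to the accumulator.

Fix such a machine which starts with $C_1=e$, runs forever, and simulates program $e$. Whenever the program prints a new record value, the machine adds the increase to the accumulator, one binary digit at a time. The accumulator value $\ell_k$ after $k$ steps then increases to $\ell$.

Number the instructions $0,\dots,N-1$, and let $i_k$ be the one to be executed after $k$ steps. Encode the history and the configuration by
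$$\sigma_k=\frac{2i_k+\sigma_{k-1}}{2N},\quad \sigma_{-1}=0,\qquad X_k=(\sigma_k,\,2^{-C_1},\,2^{-C_2},\dots,\ell_k).$$
All coordinates lie in $[0,1]$. Different values of $i_k$ place $\sigma_k$ in disjoint closed intervals, and each counter coordinate lies in $\{1\}$ or in $[0,1/2]$. So $X_{k+1}$ is a rational affine function of $X_k$ on each of finitely many disjoint compact boxes.

Likewise, different pairs $(i_{k+1},i_k)$ place $\sigma_{k+1}$ in disjoint closed intervals, and each instruction acts on the counters and accumulator by an invertible affine map. So $X_k$ is a function of $X_{k+1}$ of the same kind.

Affine functions $a_i$ on disjoint compact rational boxes $B_i$ have the PL extension $\min_i\big(a_i+k\operatorname{dist}(\cdot,B_i)\big)$, for a large integer $k$. We obtain PL maps $\Phi$ and $\Psi$, independent of $e$, with
$$\Phi(X_k)=X_{k+1},\qquad \Psi(X_{k+1})=X_k .$$

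Next, define a clock by
$$\dot p=-\operatorname{sat}q,\qquad \dot q=\operatorname{sat}p,\qquad (p,q)(0)=(7/2,0).$$
Direct integration gives $q=t$ on $[0,3]$, $p=4-t$ on $[1,4]$, and $(p,q)(4)=(0,7/2)$. The equations commute with a quarter turn, so the period is 16. Put
$$\theta_1=\min(p,q),\quad\theta_2=\min(-p,q),\quad\theta_3=\min(-p,-q),\quad\theta_4=\min(p,-q).$$
During the $i$th quarter of each period, $\theta_i$ is a triangular pulse of base 4 and height 2. At other times it is nonpositive. Define, componentwise in $a$,
$$G(a,\theta)=\tfrac12\big[\min(a,\theta_+)-\min(a,(\theta-1)_+)\big].$$
This vanishes for $\theta\le0$. For constant $a\in[0,1]$, its integral over one pulse is
$$\tfrac12\big[(4a-a^2)-(2a-a^2)\big]=a.$$

Let $\eta=(p,q,X,X')$, where $(X,X')(0)=(X_0,0)$ and
$$\dot X=-G(\Psi(X'),\theta_2)+G(X',\theta_3),\qquad \dot X'=G(\Phi(X),\theta_1)-G(X,\theta_4).$$
In each quarter, one register is constant and drives the other. Over one period,
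$$(X_k,0)\to(X_k,X_{k+1})\to(0,X_{k+1})\to(X_{k+1},X_{k+1})\to(X_{k+1},0).$$
Property 1 is immediate, and $f(\eta_0)=(0,1,0,0)$. Property 2 holds for $h_0=\min(p,\,q,\,X^{\rm acc}-q)$, where $X^{\rm acc}$ is the last coordinate of $X$. ∎

### B. Checking a trajectory without feedback

A stable filter forgets old errors, whereas a computation may amplify them. We therefore ask for the computation to be presented at an amplitude which decays faster than the filter forgets.

**Lemma 2.** *Let $d=n+2$, and write $\xi=(\alpha,\beta,x)\in\mathbb R\times\mathbb R\times\mathbb R^n$. There are homogeneous PL functions $h(\xi)$ and $\rho(\xi,\dot\xi)\ge0$, depending on $e$ only through the term $2^{-e}\alpha$, and a rational $K>0$, with the following properties.*

1. *Let $\xi$ be any $C^1$ path with $\xi(0)=0$, and set*
$$m=h(\xi)-K\Lambda_2\,\rho(\xi,\dot\xi).\tag{3}$$
*If $m(t)>0$, there is $t_0\in[0,t-16]$ such that $\alpha>0$ on $[t_0,t]$ and*
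$$\{m>0\}\cap[t_0,t]\subseteq t_0+16+W_\ell .$$
2. *There is a bounded path $\xi^\circ:\mathbb R\to\mathbb R^d$, with bounded Lipschitz derivative and constant for $t\le-2$, along which $\rho=0$. For $t\ge16$, $h(\xi^\circ(t))$ has the sign of $h_0(\eta(t))$.*

*Proof.* Define
$$x^*(t)=\frac{\eta(t)-\eta_0-tf(\eta_0)}{2n}\quad(t\ge0),\qquad x^*(t)=0\quad(t<0),$$
and $\xi^*(t)=(1,t,x^*(t))$. The derivative of $\xi^*$ is bounded and Lipschitz. If $L_f$ is a Lipschitz constant of $f$, each component of $\dot x^*(t)$ has modulus at most $\min(1/n,L_ft_+)$.

Replace every additive constant $k$ in $f$ by $k\alpha$. This gives a homogeneous map $\hat f(\alpha,\cdot)$ with $\hat f(1,\cdot)=f$. Put
$$E(\xi)=\alpha\eta_0+\beta f(\eta_0)+2nx,\qquad B(\xi)=\min(\alpha_+/n,\ L_f\beta_+).$$
Define $F(\xi)=(0,\alpha_+,F_x(\xi))$, where, componentwise,
$$F_x(\xi)=\operatorname{med}\Big(-B(\xi),\ \frac{\hat f(\alpha,E(\xi))-\alpha f(\eta_0)}{2n},\ B(\xi)\Big).$$
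Then $F$ is homogeneous and $\dot\xi^*=F(\xi^*)$. Moreover, $|F_x|\le\alpha_+$, and $F_x=0$ when $\beta\le0$.

Choose $\lambda\ge\operatorname{Lip}(F)+2$. Write
$$D=(D_\alpha,D_\beta,D_x)=\dot\xi+\lambda\xi-F(\xi),$$
and define
$$\rho=|D_x|+\big(|D_\alpha|+|D_\beta|-M(-\beta)_+\big)_+,$$
$$h(\xi)=\min\big(\alpha,\ \beta-16\alpha,\ h_0(E(\xi))\big).$$
Take $K\ge\max(2,\operatorname{Lip}(h))$. The constant $M>0$ is chosen next. Note that $\rho=|D|$ whenever $\beta\ge0$.

*Property 2.* Let $\xi^\circ(t)=e^{-\lambda t}\xi^*(t)$ for $t\ge-1$. There $D=0$, and $h$ has the required sign. Extend the path smoothly to the left, with $x=0$ and $\beta<0$, so that it is constant for $t\le-2$. On the extension, $D_x=0$, the other components of $D$ are bounded, and $-\beta$ is bounded away from zero. Hence $\rho=0$ there if $M$ is large enough.

*Property 1.* Write $J=\Lambda_2\rho$ and $V=|x|-\beta_+$. Where $\beta>0$, we have $|F_x|\le\alpha_+$ and $\rho=|D|$. Where $\beta\le0$, we have $F_x=0$, and $\beta_+$ has zero derivative almost everywhere. In both cases, $\dot V\le-\lambda V+\rho$ almost everywhere. Since $\lambda\ge2$,
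$$|x|-\beta_+\le J.\tag{4}$$

Suppose $m(t)>0$. Then $\alpha(t)>2J(t)$ and $\beta(t)>0$. Let $t_0$ be the last zero of $\beta$ before $t$. Let $\bar\xi$ solve
$$\dot{\bar\xi}=-\lambda\bar\xi+F(\bar\xi),\qquad \bar\xi(t_0)=(\alpha(t_0),0,0).$$
By (4), $|\xi-\bar\xi|\le J$ at $t_0$. On $[t_0,t]$ we have $\rho=|D|$, so
$$\frac{d}{dt}|\xi-\bar\xi|\le-2|\xi-\bar\xi|+\rho$$
almost everywhere. Since $\dot J=-2J+\rho$, it follows that
$$|\xi-\bar\xi|\le J\quad\text{on }[t_0,t].\tag{5}$$

In particular, the first component of $\bar\xi$ satisfies $\bar\alpha(t)>J(t)\ge0$. Hence $\alpha(t_0)>0$, and by homogeneity and uniqueness,
$$\bar\xi(t')=\alpha(t_0)\,e^{-\lambda(t'-t_0)}\,\xi^*(t'-t_0).$$
By (5) and the choice of $K$, we have $m\le h(\bar\xi)$ on $[t_0,t]$. This gives the stated inclusion, and also $t-t_0\ge16$.

Finally, $e^{2t'}J(t')$ is nondecreasing. For $t'\in[t_0,t]$, (5) therefore gives
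$$\alpha(t')\ge e^{\lambda(t-t')}\bar\alpha(t)-e^{2(t-t')}J(t)>0 .$$
∎

### C. Realization with lags and saturations

Two obstacles remain. A scalar input has to supply the vector $\xi$, and an odd system has to evaluate the function $v_+$.

For the first, let
$$w=\psi(u)=\big(\operatorname{sat}(u),\operatorname{sat}(2u),\dots,\operatorname{sat}((d+2)u)\big).$$
On $[-3/4,3/4]$, the first component is linear and the others have corners at distinct points. The components are therefore linearly independent there. They are also odd, so the convex hull of $\psi([-3/4,3/4])$ contains a cube $[-\delta_0,\delta_0]^{d+2}$ with $\delta_0>0$ rational. Define
$$z=\Lambda_1w_1,\qquad b=\frac4{\delta_0}\Lambda_2w_2,\qquad c=\operatorname{sat}b,\qquad \xi=\Lambda_2\Lambda_2(w_3,\dots,w_{d+2}).\tag{6}$$
The derivative $\dot\xi=\Lambda_2(w_3,\dots,w_{d+2})-2\xi$ is also available. All these signals, and all those built from them below, are bounded independently of $u$.

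For the second obstacle, we let $c$ stand in for the constant 1. For a bounded signal $v$, set
$$[v]_c=v+Rc-R\operatorname{sat}(v/R+c),$$
where $R>0$ is a rational bound on $|v|$, chosen separately at each occurrence. When $c=1$, this equals $v_+$.

Replace every positive part in $h$ and $\rho$ by this expression, working outwards. We obtain $\tilde h(\xi,c)$ and $\tilde\rho(\xi,\dot\xi,c)$, which agree with $h$ and $\rho$ at $c=1$ throughout the range of $(\xi,\dot\xi)$. Let $K'$ be a Lipschitz constant of $\tilde\rho$ with respect to $c$. The diagram $H_e:u\mapsto y$ is completed by
$$\begin{aligned}
\tilde m&=\tilde h-K\big(\Lambda_2\tilde\rho+K'(c/2-\Lambda_2c)\big),\\
g&=\epsilon_0\big([\tilde m]_c-[\tilde m-(b-c)]_c\big),\\
y&=[z]_c-[z-g]_c .
\end{aligned}\tag{7}$$
In each of the last two lines, both brackets use the same $R$.

Every path from $u$ to $g$ contains between one and three lags, all equal to $\Lambda_2$. Since $(1+t+t^2)e^{-2t}$ is bounded by a multiple of $e^{-t}$, we can choose the rational $\epsilon_0>0$ so small that, for any two inputs,
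$$|\Delta g|\le\Lambda_1|\Delta u|\quad\text{and}\quad|\Delta z|\le\Lambda_1|\Delta u|\qquad\text{at all times}.\tag{8}$$

**Lemma 3.** *For every input, $y=\operatorname{med}(0,z,g)$, and the set $\{t:g(t)\ne0\}$ is $\ell$-sparse.*

*Proof.* If $|b(t)|\le1$, then $b-c$, $g$ and $y$ vanish at $t$. If $b(t)>1$, then $c(t)=1$, and at that time
$$g=\epsilon_0\operatorname{med}(0,\tilde m,b-1)\ge0,\qquad y=\operatorname{med}(0,z,g).\tag{9}$$
The case $b(t)<-1$ follows because every signal is an odd function of the input. This proves the first claim.

Let $m^+$ and $m^-$ be the signals (3) for the paths $\xi$ and $-\xi$. At all times,
$$\tilde\rho\ge\rho-K'(1-c),\qquad \Lambda_2(1-c)\le\tfrac12-\Lambda_2c .$$
Hence $\tilde m(t)\le m^+(t)$ whenever $c(t)=1$. So $g(t)>0$ implies $m^+(t)>0$. By oddness, $g(t)<0$ implies $m^-(t)>0$.

Let $C$ be a nonempty compact subset of $\{g\neq0\}$, and let $t=\max C$. By symmetry, assume $g(t)>0$. Lemma 2 gives a time $t_0\le t-16$ with $\alpha>0$ on $[t_0,t]$. This excludes $m^->0$ on that interval. Thus $C\cap[t_0,t]$ is covered by the intervals of length $\ell$ starting at those points $t_0+16k$, $k\ge1$, which do not exceed $t$.

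Repeat the argument with $C\cap[0,t_0]$. Each new interval starts no later than $t_0$, so the spacing of 16 is preserved. The process ends after finitely many steps. ∎

### D. Comparison with the gated lag

The next two propositions bound the increments of $H_e$ from above and from below.

**Proposition 2.** *For any two locally square integrable inputs, there are $\ell$-sparse sets $W^\vartheta$, $\vartheta\in[0,1]$, such that*
$$|\Delta y(t)|\le\bar k(t)\,(\Lambda_1|\Delta u|)(t),\qquad \bar k(t)=\int_0^1 1_{W^\vartheta}(t)\,d\vartheta .\tag{10}$$

*Proof.* Join the two inputs by a segment $u^\vartheta$, and let $W^\vartheta=\{t:g^\vartheta(t)\ne0\}$. The function $g^\vartheta(t)$ is jointly continuous, so $\bar k$ is well defined and measurable.

Fix $t$. The median is 1-Lipschitz in the maximum norm. By (8), the function $\vartheta\mapsto y^\vartheta(t)$ is therefore Lipschitz with constant $(\Lambda_1|\Delta u|)(t)$. It vanishes whenever $t\notin W^\vartheta$, and a Lipschitz function has zero derivative almost everywhere on its zero set. Integrating the derivative gives (10). ∎

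**Proposition 3.** *Let $v$ be bounded with compact support, and let $\delta>0$. There are $a\ge0$, $\mu>0$ and inputs $u,\ u+\mu S_av\in\mathcal U$ whose output increment satisfies*
$$\|\Delta y-\mu S_aA_\ell v\|\le\mu\delta .$$

*Proof.* Since $\ell_k\to\ell$, we can choose $k_0\ge1$ and compact subsets
$$E_1\subseteq W_{\ell_{k_0}},\qquad E_0\subseteq\mathbb R_{\ge0}\setminus\bigcup_{k\ge0}[16k,16k+\ell]$$
such that $\Lambda_1|v|$ has norm at most $\delta/2$ outside $E_0\cup E_1$.

For the moment, treat $w$ in (6) as a free signal with values in $[-\delta_0,\delta_0]^{d+2}$. Take $w_2=\delta_0$, so that $b>1$ for $t\ge1$. Let $\chi$ be a smooth function which vanishes near 0 and equals 1 on $[1,\infty)$. For $T\ge3$, prescribe
$$\xi(t)=\nu\,\chi(t)\,\xi^\circ(t-T),\qquad (w_3,\dots,w_{d+2})=\Big(\frac d{dt}+2\Big)^2\xi .$$
These values lie in the cube for some small $\nu>0$ which does not depend on $T$.

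For $t\ge1$ we have $c=1$ and $\rho=0$. On $[0,1]$, the signals do not depend on $T$. Hence
$$\tilde m(t)=\nu\,h(\xi^\circ(t-T))-C_0e^{-2t}\qquad(t\ge1),$$
with $C_0$ independent of $T$.

Put $a=T+16k_0$. By Lemmas 1 and 2, a large enough $T$ makes $\tilde m$ positive on $a+E_1$ and negative on $a+E_0$. The signal $g$ does not depend on $w_1$. Taking $w_1$ to be a small positive constant, we obtain
$$b>1,\ \ 0<z<g\ \ \text{on } a+E_1,\qquad\quad b>1,\ \ \tilde m<0\ \ \text{on } a+E_0 .\tag{11}$$

We now return to actual inputs. On a bounded interval, any signal with values in the convex hull of $\psi([-3/4,3/4])$ is a weak limit of signals $\psi(u_i)$, where the $u_i$ are step functions with $|u_i|\le3/4$. To see this, average the signal over short intervals, and realize each average by time sharing.

Each component of $w$ enters (6) through a lag, which turns bounded weak convergence into uniform convergence. So the strict inequalities (11) hold for some compactly supported input $u$ with $|u|\le3/4$. For small $\mu$, they also hold for $u+\mu S_av$, and this input lies in $\mathcal U$.

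For both inputs, $w_1$ equals the input. By (9), $\Delta y=\mu S_a\Lambda_1v$ on $a+E_1$, and $\Delta y=0$ on $a+E_0$. On these two sets, $\Delta y$ therefore agrees with $\mu S_aA_\ell v$. Elsewhere, both signals are bounded in modulus by $\mu S_a\Lambda_1|v|$. ∎

*Proof of Theorem 1.* The diagram (6)–(7) is strictly proper, and depends on $e$ only through the gain which forms $2^{-e}\alpha$.

*Statement 1.* Minkowski's inequality, (10) and Proposition 1 give $\|\Delta y\|\le\Gamma(\ell)\|\Delta u\|$. By Proposition 3, the radius is at least $\|A_\ell\|=\Gamma(\ell)$, even over $\mathcal U$.

*Statement 3.* The loop equation is $u=r+\kappa H_e(u)$. Suppose first that $\kappa\ell<16$, and let $Z=\Lambda_1|\Delta u|$. By (10),
$$|\Delta u|\le|\Delta r|+\kappa\bar kZ,\qquad \dot Z\le(-1+\kappa\bar k)Z+|\Delta r| .$$
Proposition 1 gives $\int_I\bar k\le\ell|I|/16+2$ for every interval $I$. So $Z$ is at most the convolution of $|\Delta r|$ with $e^{2\kappa}e^{-(1-\kappa\ell/16)t}$, and
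$$\|\Delta u\|\le\Big(1+\frac{\kappa e^{2\kappa}}{1-\kappa\ell/16}\Big)\|\Delta r\| .\tag{12}$$
Comparison with the zero solution shows that $u\in L_2$ whenever $r\in L_2$.

Now suppose that $\kappa\ell\ge16$, and let
$$\varphi(t)=\exp\big(-t+\kappa\,|W_\ell\cap[0,t]|\big)\ge1 .$$
For a Lipschitz function $\chi$ with $\chi(0)=0$, the signal $v=(d/dt+1)(\chi\varphi)$ satisfies
$$v=\kappa1_{W_\ell}\chi\varphi+\dot\chi\varphi,\qquad v-\kappa A_\ell v=\dot\chi\varphi .\tag{13}$$

If the loop had finite incremental gain $\gamma$, causality would give
$$\|P_\theta\Delta u\|\le\gamma\|P_\theta(\Delta u-\kappa\Delta y)\|$$
for all $\theta$ and all pairs of inputs to $H_e$. By Proposition 3, the inequality
$$\|P_\theta v\|\le\gamma\|P_\theta(v-\kappa A_\ell v)\|$$
would then hold for every locally bounded $v$. Take $\chi(t)=\min(t,1)$ in (13). As $\theta\to\infty$, the right side stays bounded and the left side does not. So the loop is not incrementally stable.

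*Statement 2.* If $\ell=0$, then $H_e=0$. Otherwise, (1) and (12) show that no real number larger than $\ell/16$ lies in the closure of the SRG.

For $\kappa=16/\ell$, the function $\varphi$ is periodic. Let $\chi$ in (13) be a trapezoid with unit height, unit slopes and a long top. Then $\|v-\kappa A_\ell v\|/\|v\|$ is arbitrarily small. By Proposition 3 and (1), the point $\ell/16$ lies in the closure of $\operatorname{SRG}_{\mathcal U}(H_e)$. ∎

## V. Application 1: incremental gain and positivity

The gain of a stable transfer function with rational coefficients is an algebraic number. Adding saturations in series and parallel enlarges this set as far as simulation allows.

**Corollary 1.** *A nonnegative real number is the incremental gain of a diagram if and only if it is left-computable. In particular, there is a single diagram whose SRG no algorithm can approximate, in Hausdorff distance, to an arbitrary prescribed accuracy.*

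*Proof.* A diagram is Lipschitz on $L_2$. Its gain is therefore the supremum of $\|P_\theta\Delta y\|/\|\Delta u\|$ over integers $\theta$ and pairs of distinct, compactly supported, rational step inputs. Each ratio can be computed to any accuracy by integrating a differential equation with a known Lipschitz constant. So the gain is left-computable.

Conversely, let $\gamma\ge0$ be left-computable. Choose a positive rational $\kappa$ with $\gamma/\kappa\le\Gamma(1)$. Since $\Gamma^{-1}$ is increasing and computable, $\Gamma^{-1}(\gamma/\kappa)$ is left-computable, and so equals $\ell(e)$ for some $e$. By Theorem 1, $\kappa H_e$ has gain $\gamma$.

For the last claim, take $\gamma$ left-computable but not computable. Approximating the SRG would approximate its radius. ∎

Allowing a large error does not help.

**Corollary 2.** *Fix $R>0$. Consider any procedure which takes a diagram and, if it terminates, returns a valid upper bound on the incremental gain. There is a diagram whose SRG is $\{0\}$ for which the procedure does not return a bound below $R$. Furthermore, incremental positivity of diagrams is undecidable.*

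*Proof.* Given a Turing machine, construct a program $e$ which prints $1/2$ if the machine halts, and prints nothing otherwise. Take a rational $\kappa>32\max(R,1)$.

If the machine does not halt, then $\kappa H_e=0$. If it halts, the closure of $\operatorname{SRG}(\kappa H_e)$ contains $\kappa/32>R$. A procedure which returned a bound below $R$ for every zero diagram would therefore enumerate the machines that never halt.

Similarly, $I-\kappa H_e$ is the identity if the machine does not halt. If it halts, the SRG of $I-\kappa H_e$ meets the open left half plane. ∎

The sum and product rules of [1], [2] ignore the relation between the operating points of different blocks. Corollary 2 applies to any algorithmic attempt to recover this information, including searches over multipliers, storage functions or equivalent diagrams.

## VI. Application 2: stability of a single feedback loop

The *incremental gain margin* of a strictly proper diagram $H$ is the supremum of those $\kappa$ for which unity gain negative feedback around $\tau H$ is incrementally stable for all $\tau\in[0,\kappa]$.

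For the loops in Theorem 1, the closure of the SRG gives this margin exactly. Stability is lost at the first gain for which it reaches $-1$. The graphical test is thus free of conservatism here, and the difficulty lies entirely in drawing the graph.

**Corollary 3.** *Every positive real number with a left-computable reciprocal is the incremental gain margin of a strictly proper diagram. The set of strictly proper diagrams which are incrementally stable in unity gain negative feedback is $\Sigma^0_2$-complete.*

*Proof.* If $\ell(e)>0$ and $k>0$ is rational, the margin of $-kH_e$ is $16/(k\ell(e))$. This proves the first claim.

A loop is incrementally stable if and only if there is an integer $\gamma$ such that
$$\|P_\theta\Delta u\|\le\gamma\|\Delta r\|$$
for all integers $\theta$ and all pairs of compactly supported rational step inputs. A violation of this inequality is detected by a finite computation. The set is therefore $\Sigma^0_2$.

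Given any program, construct a program $e$ which prints $1-2^{-i}$ when the given one prints for the $i$th time. Then $\ell(e)<1$ if and only if the given program prints finitely often. By Theorem 1, this holds if and only if the loop around $-16H_e$ is incrementally stable. ∎

**Remark 1.** Suppose stability certificates are finite objects whose validity an algorithm can confirm. Rational solutions of matrix inequalities and sums of squares identities are examples. The loops which have a certificate can then be enumerated. By Corollary 3, every sound class of certificates misses some incrementally stable loop. The same is true of certificates of instability.

## VII. Scaled relative graphs of smooth state space models

We now turn to models
$$\dot x=f(x,u),\qquad y=h(x,u),\qquad x(0)=0,\tag{14}$$
with $x\in\mathbb R^n$, $n\ge1$, scalar $u$ and $y$, $f(0,0)=0$ and $h(0,0)=0$. From here on, $|\cdot|$ is the Euclidean norm. We make three assumptions, with a known constant $L\ge1$.

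- **(A1)** The maps $f$ and $h$ are $L$-Lipschitz.
- **(A2)** For all $x,x',u$, we have $\langle x-x',f(x,u)-f(x',u)\rangle\le-|x-x'|^2$.
- **(A3)** The maps $f$ and $h$ are differentiable, with $L$-Lipschitz derivatives.

**Theorem 2.** *Let $H$ be the operator defined by (14), under (A1)–(A3). There is an algorithm which takes $n$, $L$, $\varepsilon\in(0,1)$ and routines that evaluate $f$ and $h$ to prescribed accuracy, and returns a finite set within Hausdorff distance $\varepsilon$ of $\operatorname{SRG}_{\mathcal U}(H)$. For fixed $n$ and $L$, it uses $O(\varepsilon^{-Cn})$ arithmetic operations and evaluations, at an accuracy polynomial in $\varepsilon$. Here $C$ is an absolute constant.*

The proof is given in the Appendix. The main step shows that increments which are very long or very small add almost nothing to the SRG.

**Remark 2.** The state equations of a diagram are triangular, with stable linear diagonal terms. After a rescaling of the states and of time, which does not change the SRG, they satisfy (A1) and (A2). Theorem 1 therefore shows that (A3) cannot be removed from Theorem 2, even in one fixed order.

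If every saturation is replaced by $\tanh$, then (A3) holds as well, and $\operatorname{SRG}_{\mathcal U}$ becomes computable. The difference is that a corner lets an arbitrarily small change of operating point cause a fixed change of slope.

## VIII. Conclusions

The SRG of a finite, feedback-free connection of lags and saturations can be approached from the inside by simulation, but no algorithm can always say how much of it is still missing. Some conservatism is therefore unavoidable in any graphical calculus that covers these systems. Smoothness, contraction and a bound on the input amplitude together restore computability.

The negative results concern exact models. Our diagram has many saturations and uses signals of very small amplitude, and it says nothing about loops with a single saturation.

Three questions remain open. The first is the least number of saturations for which the SRG can fail to be computable. The second is whether Theorem 2 extends to unrestricted inputs when the nonlinearities are bounded and smooth. The third is to characterize the regions which occur as SRGs of diagrams, as Corollary 1 does for their radii.

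## Appendix: Proof of Theorem 2

Implied constants depend only on $n$ and $L$, and can be calculated from them. Let $\delta$ be the reciprocal of a large integer, and put $T=\delta^{-2}$.

For $u,u+v\in\mathcal U$ with $v\ne0$, write $Y(u,v)=H(u+v)-H(u)$ and
$$\pi(u,v)=\frac{\big(\langle v,Y\rangle,\ \|Y\|^2\big)}{\|v\|^2}.$$
Let $\mathcal K\subset\mathbb R^2$ be the closure of the set of these points. The closure of $\operatorname{SRG}_{\mathcal U}(H)$ is the image of $\mathcal K$ under
$$(a,b)\mapsto a\pm j\sqrt{(b-a^2)_+},$$
which is $\frac12$-Hölder on bounded sets. It is therefore enough to find $\mathcal K$ with error $O(\delta)$, where $\delta$ is a small multiple of $\varepsilon^2$.

We use two estimates. By (A1) and (A2), any two trajectories satisfy
$$|\Delta x(t)|\le e^{-(t-t_0)}|\Delta x(t_0)|+L\int_{t_0}^te^{-(t-t')}|\Delta u(t')|\,dt'.\tag{15}$$
Thus the states are bounded, $\|Y\|=O(\|v\|)$, and a change of $O(\delta)\|v\|$ in $Y$ moves $\pi$ by $O(\delta)$.

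Next, $Y$ is the response to $v$ of the linear system
$$\Delta\dot x=A(t)\Delta x+B(t)v,\qquad Y=C(t)\Delta x+D(t)v.\tag{16}$$
Its coefficients are the Jacobians of $f$ and $h$, averaged along the segment between the two trajectories. They are bounded, and $A+A^\top\preceq-2I$. By (A3), a uniform change of $O(\delta)$ in the two states and inputs changes the coefficients by $O(\delta)$. It therefore changes the operator (16) by $O(\delta)$ in norm.

*Step 1: $\mathcal K$ is convex.* We use the shift argument of Megretski and Treil [21]. Pairs with compact support give a dense subset of $\mathcal K$. Concatenate several such pairs, with long pauses between them. By (15), each of $\|v\|^2$, $\langle v,Y\rangle$ and $\|Y\|^2$ tends to the sum of its values for the pieces. Varying the number of copies of two pairs gives a dense subset of the segment between their points.

*Step 2: short pairs suffice.* Since $\|\Delta x\|=O(\|v\|)$, averaging over an offset gives a partition of the time axis into intervals $I_k=[t_k,t_{k+1})$, of length at most $T$, with
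$$\sum_k|\Delta x(t_k)|^2=O(\delta^2)\|v\|^2 .$$
Let $v_k=1_{I_k}v$, so that $u+v_k\in\mathcal U$. By (15),
$$\|Y(u,v_k)-1_{I_k}Y(u,v)\|=O\big(|\Delta x(t_k)|+|\Delta x(t_{k+1})|\big).$$
Summing squares shows that $\pi(u,v)$ is within $O(\delta)$ of the average of the points $\pi(u,v_k)$, with weights $\|v_k\|^2/\|v\|^2$.

In the $k$th pair, set $u$ to zero outside $[t_k-T,t_{k+1}+T]$. On $[t_k,t_{k+1}+T]$, the states change by $O(e^{-T})$. After that interval, the old and new output increments both have norm $O(e^{-T})\|v_k\|$. By (16), $\pi$ moves by $O(\delta)$. By time invariance, we may thus restrict attention to pairs supported in $[0,3T]$, with $v$ supported in $[0,2T]$.

*Step 3: pairs with $\|v\|\ge\delta^3$ suffice.* Suppose $\eta=\|v\|<\delta^3$. The set $S=\{|v|>\eta/\delta\}$ has measure at most $\delta^2$. Put $v''=1_Sv$ and $v'=v-v''$, so that
$$Y(u,v)=Y(u,v')+Y(u+v',v'').$$

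On $S$, the first term is pointwise $O(\eta)$, and so has norm $O(\delta\eta)$ there. Since $\|v''\|_{L_1}\le\delta\eta$, the second term is within $O(\delta\eta)$ in norm of $Dv''$, where $D$ is the coefficient in (16) for that pair. Hence $\pi(u,v)$ is within $O(\delta)$ of an average of $\pi(u,v')$, with weight $\|v'\|^2/\eta^2$, and of the points $(D(t),D(t)^2)$, $t\in S$. We treat these two kinds of point in turn.

If $\|v'\|\le\delta\eta$, the point $\pi(u,v')$ has weight at most $\delta^2$ and can be discarded. Otherwise, replace $u$ by $(1-\delta)u$, and replace $v'$ by $\delta^3v'/\|v'\|$. The new increment has norm $\delta^3$ and amplitude at most $\delta$, so the new pair lies in $\mathcal U$. Inputs and states have moved uniformly by $O(\delta)$. By linearity of (16), $\pi$ moves by $O(\delta)$.

For $t\in S$, the mean value theorem gives $\bar u\in[-1,1]$ such that
$$D(t)=h_u(x(t),\bar u)+O(\delta),$$
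where $x$ is the state under $u$. Take two inputs which follow $u$ until time $t$, equal $(1-\delta)\bar u$ and $(1-\delta)\bar u+\delta$ for a further time $\delta^2$, and then vanish. Their increment has $L_2$ norm $\delta^2$ and $L_1$ norm $\delta^3$. Their point is therefore within $O(\delta)$ of $(D(t),D(t)^2)$.

Let $\mathcal P$ be the set of points $\pi(u,v)$ for pairs supported in $[0,3T]$ with $\|v\|\ge\delta^3$. Steps 1–3 show that the convex hull of $\mathcal P$ is within $O(\delta)$ of $\mathcal K$.

*Step 4: computing $\mathcal P$.* Combine two copies of (14) with the running integrals of $v^2$, $vY$ and $Y^2$. This gives a control system of order $2n+3$, with controls in $[-1,1]^2$. Run it until time $4T$, with zero controls after $3T$. The omitted tail of $Y$ has norm $O(e^{-T})\|v\|$.

Let $\tau=\delta^{10}$. Any control can be replaced by one that takes values in a grid of mesh $\tau$ and is constant on steps of length $\tau^2$. To do so, freeze the original state at the start of each interval of length $\tau$. By Carathéodory's theorem, the mean velocity on that interval is a convex combination of $2n+4$ velocities. Round the corresponding controls to the grid, round their weights to multiples of $\tau$, and apply the controls in succession.

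The error made on one interval is $O(\tau^2)$. By (15), these errors add up to $O(\tau)$ in the two states, and hence to $O(\tau T)=O(\delta^8)$ in the three integrals.

Now apply Euler steps of length $\tau^2$, and round the result of each step to a grid of mesh $\tau^4$. The local error is $O(\tau^4)$, so by (15) the accumulated error is again $O(\delta^8)$. Propagate the *set* of attainable grid points from one step to the next. There are $O((T/\tau^4)^{2n+3})$ grid points, $O(\tau^{-2})$ control values and $4T/\tau^2$ steps. The total cost is $\delta^{-O(n)}$, with an absolute constant in the exponent.

Keep the final points whose first integral is at least $\delta^6/2$, and divide their other two integrals by the first. Each resulting point is within $O(\delta)$ of $\mathcal K$, and each point of $\mathcal P$ is within $O(\delta)$ of one of them. Their convex hull is therefore within $O(\delta)$ of $\mathcal K$. The algorithm returns the image in $\mathbb C$ of a $\delta$-net of this hull. ∎
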